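\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A Trichotomy for Global Uniform Ultimate Boundedness of Nonlinearly Coupled Semi-Passive Systems over Strongly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n\ge2$ heterogeneous systems
\begin{equation}\label{node}
\dot x_i=f_i(x_i)+u_i,\qquad x_i\in\R^p,\quad i\in\{1,\dots,n\},
\end{equation}
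that are semi-passive in the sense that $y^\top f_i(y)\to-\infty$ as $|y|\to\infty$. They are coupled over a strongly connected directed graph by
\begin{equation}\label{law}
u_i:=\gamma\sum_{j=1}^n a_{ij}\,\phi(x_j-x_i),
\end{equation}
where $\phi:\R^p\to\R^p$ is any continuous map. For $\phi(s)=s$, the solutions are known to be ultimately bounded, uniformly in the gain $\gamma$. For $p\ge3$, we find all graphs and all $\phi$ for which this is true for every choice of the $f_i$. There are exactly three cases: $\phi(s)$ is always a non-negative multiple of $s$; the graph has detailed balance and $\phi$ is odd with $s^\top\phi(s)\ge0$; or $\phi$ is linear and satisfies a matrix inequality. The same classification holds for $p=2$, except for linear laws with a non-symmetric matrix, which it does not cover. For $p\geq 2$ and a graph without detailed balance, we also show that every law that is neither linear nor radial, such as componentwise saturation, gives some strictly passive systems an unbounded solution at any prescribed gain. Corollaries concern graphs with a spanning tree, output coupling, and actuator nonlinearities.
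\end{abstract}

\section{Preliminaries}

\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\one$ for a vector of ones, $\otimes$ for the Kronecker product and $z^*$ for the conjugate transpose of $z$. The unit sphere of $\R^p$ is $\Sp$, $\T:=\R/\mathbb Z$, and $\Delta:=\{\lambda\in\R^n_{\ge0}:\one^\top\lambda=1\}$. A \emph{configuration} is a point $x=(x_1,\dots,x_n)\in(\R^p)^n$. For $\tau\in\R^n$ and $s\in\R^p$, the configuration $\tau\otimes s$ has entries $\tau_is$ and is called \emph{collinear}. Smooth means $C^\infty$.

\subsection{Classes of Coupling Laws}

A \emph{law} is a continuous map $\phi:\R^p\to\R^p$. It is \emph{attractive} if $s^\top\phi(s)\ge0$ for all $s$, and \emph{radial} if $\phi(s)$ is a real multiple of $s$ for every $s$. The law $s/\max\{1,|s|\}$ has both properties. The laws that apply a saturation, a hyperbolic tangent or a cube root to each entry of $s$ are odd and attractive. For $p\ge2$ they are neither radial nor linear.

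\subsection{Balanced and Reversible Graphs}

The digraph $\G$ has weights $a_{ij}\ge0$, with $a_{ii}=0$, and $a_{ij}>0$ means that node $i$ receives from node $j$. Let $d_i:=\sum_ja_{ij}$ and $L:=\operatorname{diag}(d_i)-[a_{ij}]$. If $\G$ is strongly connected, there is a unique $v\in\Delta$ with $v^\top L=0$. Its entries are positive, and the range of $L$ is $v^\perp$; see Lemma~\ref{lemL} in the Appendix. We then put
\[
V_o:=\operatorname{diag}(v_i),\qquad w_{ij}:=v_ia_{ij}.
\]
The graph is \emph{balanced} if $v=\one/n$. It is \emph{reversible}, or has detailed balance, if $w_{ij}=w_{ji}$ for all $i,j$. A connected undirected graph is balanced and reversible. A graph with a one-way link is never reversible.

\subsection{Three Known Lyapunov Estimates}\label{secthree}

Let $\G$ be strongly connected and define
\begin{equation}\label{U}
U_i(x):=\sum_{j=1}^na_{ij}\,\phi(x_j-x_i).
\end{equation}
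The quantity $x_i^\top U_i(x)$ is the power that node $i$ receives at unit gain. It can be controlled in each of the following cases.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item\label{C1} $\phi$ is radial and attractive.
\item\label{C2} $\G$ is reversible, and $\phi$ is odd and attractive.
\item\label{C3} $\phi(s)=\Gamma s$ for a matrix $\Gamma$, and $x^\top(V_oL\otimes\Gamma)x\ge0$ for all $x$.
\end{enumerate}
If $|x_i|\ge|x_j|$, then $x_i^\top(x_j-x_i)\le0$. Hence \ref{C1} gives, on any digraph,
\begin{equation}\label{maxp}
x_i^\top U_i(x)\le0\qquad\text{whenever }|x_i|=\max_j|x_j|.
\end{equation}
The weighted sum $\sum_iv_ix_i^\top U_i(x)$ equals $-\frac12\sum_{i,j}w_{ij}(x_j-x_i)^\top\phi(x_j-x_i)$ under \ref{C2}, and $-x^\top(V_oL\otimes\Gamma)x$ under \ref{C3}. In both cases,
\begin{equation}\label{sump}
\sum_{i=1}^nv_i\,x_i^\top U_i(x)\le0\qquad\forall x.
\end{equation}
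By Lemma~\ref{lemL}, every symmetric positive semi-definite $\Gamma$ satisfies \ref{C3}.

\section{Problem formulation}

The closed loop \eqref{node}--\eqref{law} reads
\begin{equation}\label{cl}
\dot x_i=f_i(x_i)+\gamma U_i(x),\qquad\gamma>0.
\end{equation}

\begin{assumption}\label{assG}
The graph $\G$ is strongly connected, $n\ge2$, $p\ge2$, and $\phi$ is continuous.
\end{assumption}

\begin{assumption}[Semi-passivity]\label{assN}
Each $f_i$ is continuous, and $H_i(y):=-2y^\top f_i(y)$ tends to $+\infty$ as $|y|\to\infty$.
\end{assumption}

Thus $V_i(x_i):=|x_i|^2$ satisfies $\dot V_i=2x_i^\top u_i-H_i(x_i)$. We call a node \emph{strictly passive} if it satisfies Assumption~\ref{assN} and $H_i(y)>0$ for all $y\ne0$. Without input, such a node has a globally asymptotically stable origin.

Two properties of \eqref{cl} are of interest. Both refer to all maximal forward solutions.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
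\item\label{P1} \emph{Boundedness at the gain $\gamma$.} Every solution is bounded.
\item\label{P2} \emph{Global uniform ultimate boundedness} \cite{LMPL}. For each $\gamma_o>0$ there is $b>0$ with the following property. For each $r_o>0$ there is $T\ge0$ such that, for all $\gamma\ge\gamma_o$, the solutions with $|x(0)|\le r_o$ are complete and satisfy $|x(t)|\le b$ for $t\ge T$.
\end{enumerate}
We say that the pair $(\G,\phi)$ is \emph{safe} if \ref{P2} holds for all nodes satisfying Assumption~\ref{assN}. The problem is to find all safe pairs.

\begin{remark}\label{remweak}
The quadratic storage function is no restriction. If $\dot V_i\le2x_i^\top u_i-H_i(x_i)$ holds along \eqref{node} for all $u_i$, then $\nabla V_i(x_i)=2x_i$. In \cite{LMPL}, $H_i$ need only be positive outside a ball. Our counterexamples belong to that larger class too, and Corollary~\ref{corall}(ii) is proved for both classes.
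\end{remark}

\begin{remark}[Earlier work]
Semi-passivity is used in \cite{PGN} to bound networks with symmetric linear coupling. Lazri, Maghenem, Panteley and Lor\'ia \cite{LMPL} obtain \ref{P2} for $\phi(s)=s$ on every digraph with a spanning tree. Such a bound is the first step in the analysis of emergent dynamics at high gain \cite{PL,MPL}.

None of the estimates in Section~\ref{secthree} is new. Inequality \eqref{maxp} is the convexity argument of \cite{LFM,SPJ}. Case \ref{C2} is the passivity argument for two-way links \cite{Arcak,CS}, which is applied to semi-passive systems with discontinuous coupling in \cite{CDD}. Case \ref{C3} is the left-eigenvector argument of \cite{Chopra,PL,LMPL}. For nonlinear links on digraphs, Yue and Zelazo \cite{YZ1,YZ2} observe that the interconnection may fail to be passive, and they give sufficient conditions for output agreement. We know of no earlier characterization of the nonlinear laws that guarantee boundedness.
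\end{remark}

\begin{remark}
Converse passivity theorems \cite{KvdS,MT} test an interconnection against dynamic operators of unrestricted order. The nodes \eqref{node} have no hidden state, so a loss of passivity need not produce large solutions. Indeed, \ref{C1} yields boundedness without \eqref{sump}. We borrow the separation argument of \cite{MT}, but our multipliers depend on the differences between the radii $|x_i|$. The main work is to show that these variable multipliers allow no further cases. The oscillating correction in Claim~\ref{clreal} is the usual corrugation of convex integration \cite{Gromov}.
\end{remark}

\begin{example}
Let $n=p=3$, $\gamma=1$ and $u_i=\operatorname{sat}(x_{i+1}-x_i)$, with indices modulo $3$, where $\operatorname{sat}$ clips each entry to $[-1,1]$. Let $m(y)$ be the mean of the entries of $y$ and $\Pi y:=y-m(y)\one$. Take
\[
f_i(y):=32(\eta_i-\Pi y)-\tfrac16\tanh(m(y))\,\one,
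\]
with $\eta_1=(0,-1,1)$, $\eta_2=(1,0,-1)$ and $\eta_3=(-1,1,0)$. Assumption~\ref{assN} holds. Since $|u_i|\le\sqrt3$, eventually $|\Pi x_i-\eta_i|\le1/16$. Each $\eta_{i+1}-\eta_i$ is a permutation of $(1,1,-2)$. So, from then on, a node with the smallest $m(x_i)$ has two entries of $u_i$ at least $7/8$, and
\[
\tfrac{d}{dt}m(x_i)\ge\tfrac13\big(\tfrac78+\tfrac78-1\big)-\tfrac16=\tfrac1{12}.
\]
Every solution diverges. The same nodes stay bounded if the saturation is removed, if it is made radial, or if the links are made two-way.
\end{example}

\section{Main results}

\begin{theorem}[Trichotomy]\label{thm1}
Let Assumption~\ref{assG} hold. If $p=2$, assume also that $\phi$ is not a linear map with a non-symmetric matrix. Then $(\G,\phi)$ is safe if and only if \ref{C1}, \ref{C2} or \ref{C3} holds.

Suppose that none of the three holds, and let $H:\R^p\to\R_{\ge0}$ be any continuous function. Then there are strictly passive nodes, with $H_i(y)\ge H(y)$ for $|y|\ge1$, such that \eqref{cl} has a periodic solution $x^\gamma$ for every large $\gamma$, and $\min_{i,t}|x_i^\gamma(t)|\to\infty$ as $\gamma\to\infty$.
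\end{theorem}

So, outside the three cases, no prescribed rate of dissipation guarantees \ref{P2}. Here and in Theorem~\ref{thm2}, the $f_i$ that we construct are locally Lipschitz, or $C^k$, whenever $\phi$ is.

\begin{proof}
Part 1 proves sufficiency. Part 2 defines a mechanism, called a pump, and turns any pump into the required nodes. Parts 3--6 show that, if there is no pump, one of \ref{C1}--\ref{C3} holds.

\medskip\noindent 1) \emph{Sufficiency.}
Under \ref{C1}, let $W(x):=\max_i|x_i|^2$. By \eqref{maxp}, the upper Dini derivative $D^+W$ is at most $-H_i(x_i)$ for some $i$ attaining the maximum. Under \ref{C2} or \ref{C3}, let $W(x):=\sum_iv_i|x_i|^2$. By \eqref{sump}, $\dot W\le-\sum_iv_iH_i(x_i)$. In each case, Assumption~\ref{assN} provides a level $W_o$, independent of $\gamma$, such that $D^+W\le-1$ whenever $W\ge W_o$. Property \ref{P2} follows.

\medskip\noindent 2) \emph{From a pump to a counterexample.}
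Passivity limits the growth of $|x_i|$, but it allows arbitrarily fast motion along a sphere. The nodes can therefore cycle through several configurations with the same radii and collect the average power.

Let $U:(\R^p)^n\to(\R^p)^n$ be any continuous map. A \emph{pump} for $U$ consists of pairwise distinct $e_1,\dots,e_N\in\Sp$, configurations $x^1(R),\dots,x^N(R)$ depending smoothly on $R\ge R_o>0$, and a continuous \emph{margin} $\delta(R)>0$, such that:
\begin{enumerate}[label=(\alph*)]
\item $|x_i^k(R)|=\rho_i(R)>0$ does not depend on $k$, $\rho_i'>0$, and $\rho_i(R)\to\infty$;
\item $x^k_i(R)/\rho_i(R)\to e_k$ as $R\to\infty$, for all $i$ and $k$;
\item for each $R$ there are $\mu_k\ge0$ with sum one such that $\sum_k\mu_k\,(x_i^k)^\top U_i(x^k)>\delta\rho_i$ for all $i$.
\end{enumerate}

\begin{claim}\label{clreal}
Given a pump, there are $R_1>R_o$, smooth maps $X_i:[R_1,\infty)\times\T\to\R^p$ with $|X_i|\ge\rho_i-1>1$, and smooth functions $c(R)\in(0,1]$ and $\Omega(R,\vartheta)>0$, with the following property. Let $\nu\in\{0,1\}$, let $\beta:(0,\infty)\to(0,\infty)$ be smooth, and let $H\ge0$ be continuous and radially unbounded, with
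\begin{equation}\label{Hbound}
H(X_i(R,\vartheta))\le\beta(R)\,\delta(R)\,|X_i(R,\vartheta)|\qquad\forall i,\ R\ge R_1,\ \vartheta\in\T.
\end{equation}
Then there are strictly passive nodes, with $H_i(y)\ge H(y)$ for $|y|\ge1$, such that
\begin{equation}\label{inv}
f_i(X_i)+\beta\,U_i(X)=\beta\,\big(\nu c\,\partial_RX_i+\Omega\,\partial_\vartheta X_i\big)\qquad\text{on }[R_1,\infty)\times\T.
\end{equation}
\end{claim}

To prove the claim, choose a smooth embedding $\ell:\T\to\Sp$ whose image contains all the $e_k$, say $\ell(\vartheta_k)=e_k$. For $p=2$ it parametrizes the whole circle. For $p\ge3$, take the image of a great circle under a diffeomorphism of $\Sp$ that sends $N$ of its points to the $e_k$. Choose smooth $\chi_k:\T\to\R$ equal to $1$ at $\vartheta_k$ and to $0$ at the other $\vartheta_l$. Let $\theta_i(R,\vartheta)$ be the unit vector in the direction of
\[
\ell(\vartheta)+\sum_k\chi_k(\vartheta)\big(x_i^k(R)/\rho_i(R)-e_k\big).
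\]
By (b), $\theta_i(R,\cdot)\to\ell$ in $C^1$. After increasing $R_o$, every $\theta_i(R,\cdot)$ is a well-defined embedding, and $\rho_i>2$. By (a), $Y_i:=\rho_i\theta_i$ is then a proper embedding of $[R_o,\infty)\times\T$. Moreover, $Y(R,\vartheta_k)=x^k(R)$.

Put $P_i:=\theta_i^\top U_i(Y)$. Fix $R$ and approximate the point masses $\mu_k$ at the $\vartheta_k$ by a smooth positive probability density on $\T$. By (c), the mean of each $P_i(R,\cdot)$ for this density exceeds $\delta(R)$, and the same density works for nearby $R$. A partition of unity in $R$ gives a smooth $\mu(R,\vartheta)>0$ with
\[
\int_\T\mu\,d\vartheta=1,\qquad\int_\T\mu P_i\,d\vartheta>\delta\qquad\forall i,\ R\geq R_o.
\]
Choose smooth $\tilde P_i$ with $|\tilde P_i-P_i|<\delta/8$, and set
\[
m_i(R):=\int_\T\mu\tilde P_i\,d\vartheta>\tfrac78\delta,\qquad
\zeta_i(R,\vartheta):=\int_0^\vartheta\mu\,(\tilde P_i-m_i)\,d\vartheta'.
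\]
The function $\zeta_i$ is smooth and periodic in $\vartheta$. For a smooth $\eps(R)>0$, define
\[
X_i:=(\rho_i+\eps\zeta_i)\,\theta_i,\qquad\Omega:=1/(\eps\mu).
\]
On a half-line, $\eps+|\eps'|$ can be made smaller than any given positive continuous function. By Lemma~\ref{lemE}(i) and the continuity of $U$, we can thus arrange that each $X_i$ is a proper embedding, that $|\eps\zeta_i|\le1$, and that $|U_i(X)-U_i(Y)|<\delta/8$. Next choose $c$ with $c\,|\partial_RX_i|<\delta/8$. Since $\theta_i^\top\partial_\vartheta\theta_i=0$,
\[
\Omega\,\theta_i^\top\partial_\vartheta X_i=\tilde P_i-m_i<P_i-\tfrac34\delta .
\]
Consequently,
\begin{equation}\label{strict}
2X_i^\top\big(\nu c\,\partial_RX_i+\Omega\,\partial_\vartheta X_i-U_i(X)\big)<-\delta\,|X_i|.
\end{equation}

Let $R_1:=R_o+1$ and $S_i:=X_i([R_1,\infty)\times\T)$, which is closed. As $X_i$ is an embedding, the formula in \eqref{inv} prescribes a vector at each point of the submanifold $X_i((R_o,\infty)\times\T)$. Composing with a tubular retraction gives a vector field $\tilde f_i$ on a neighbourhood of $S_i$, as regular as $U$. By \eqref{Hbound} and \eqref{strict}, $S_i$ lies in the open set where $|y|>1$ and $-2y^\top\tilde f_i(y)>H(y)$. Take a smooth $\chi:\R^p\to[0,1]$ that is supported in this set and equals $1$ on $S_i$, and a smooth function $K>H$. Then
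\begin{equation}\label{ext}
f_i(y):=\chi(y)\tilde f_i(y)-(1-\chi(y))K(y)\,y
\end{equation}
has all the stated properties. This proves Claim~\ref{clreal}.

Now suppose that \eqref{U} has a pump, and let $H$ be as in the theorem. After adding $|y|$ to it, we may assume that $H$ is radially unbounded. Take $\nu=0$ and a strictly increasing, unbounded $\beta$ that satisfies \eqref{Hbound}. For $\gamma=\beta(R)$ with $R\ge R_1$, let $\dot\vartheta=\gamma\,\Omega(R,\vartheta)$. By \eqref{inv}, $X(R,\vartheta(t))$ is a periodic solution of \eqref{cl}. It satisfies $|x_i|\ge\rho_i(R)-1$, and $R\to\infty$ as $\gamma\to\infty$. This is the last assertion of the theorem, and it contradicts \ref{P2}.

It remains to show that the absence of a pump implies \ref{C1}, \ref{C2} or \ref{C3}.

\medskip\noindent 3) \emph{Multipliers.}
We say that $U$ \emph{admits multipliers} if there is a map $\lambda:\R^n\to\Delta$, with no regularity assumed, such that
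\begin{equation}\label{M}
\sum_{i=1}^n\lambda_i(r)\,e^\top U_i(\xi)\le0\qquad\text{whenever $e\in\Sp$ and $e^\top\xi_i=r_i$ for all $i$.}
\end{equation}

\begin{claim}\label{clalt}
Let $U$ be continuous, with $U(x+\one\otimes s)=U(x)$ for all $x$ and $s$. If $U$ does not admit multipliers, it has a pump with constant margin and with $\rho_i(R)=R+r_i$ for some $r\in\R^n$.
\end{claim}

For each $r$, consider the convex hull of the vectors $(e^\top U_i(\xi))_{i\le n}$, with $e$ and $\xi$ as in \eqref{M}. If it misses the open positive orthant, a separating hyperplane provides $\lambda(r)$. Hence, for some $r$, there are finitely many such pairs $(e_k,\xi^k)$, convex weights $\mu_k$ and a constant $\delta>0$ with
\[
\sum_k\mu_k\,e_k^\top U_i(\xi^k)>\delta\qquad\forall i.
\]
Rotating a pair $(e_k,\xi^k)$ does not change $r$, and small rotations preserve these inequalities. So we may assume that the $e_k$ are distinct. Since $|Re_k+\xi_i^k|=R+r_i+O(1/R)$,
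\[
x_i^k(R):=(R+r_i)\frac{Re_k+\xi_i^k}{|Re_k+\xi_i^k|}=Re_k+\xi_i^k+O(1/R).
\]
Therefore $U(x^k(R))\to U(\xi^k)$, and (a)--(c) hold for large $R$. This proves Claim~\ref{clalt}.

\medskip\noindent 4) \emph{Rigidity.}

\begin{claim}\label{clrig}
Let Assumption~\ref{assG} hold and let \eqref{U} admit multipliers. Then $\phi(0)=0$. If $\phi$ is not radial, then it is odd. If, in addition, $\G$ is not reversible, then $\phi$ is linear.
\end{claim}

With $\xi=0$, \eqref{M} gives $\big(\sum_i\lambda_i(0)d_i\big)\,e^\top\phi(0)\le0$ for all $e\in\Sp$. Every $d_i$ is positive, so $\phi(0)=0$. For the rest of this part, $\phi$ is not radial.

\smallskip\emph{4a) Smoothing along spheres.}
For $O\in SO(p)$, the law $s\mapsto O^\top\phi(Os)$ satisfies \eqref{M} with the same $\lambda$. Since \eqref{M} is linear in the law, so does
\[
\phi_\kappa(s):=\int_{SO(p)}\kappa(O)\,O^\top\phi(Os)\,dO
\]
for every smooth probability density $\kappa$ with respect to Haar measure. The identity
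\[
\phi_\kappa(Qs)=Q\int_{SO(p)}\kappa(OQ^\top)\,O^\top\phi(Os)\,dO,\qquad Q\in SO(p),
\]
shows that $\phi_\kappa$ is smooth on $\Sp$. As $\kappa$ concentrates at the identity, $\phi_\kappa\to\phi$ pointwise, so $\phi_\kappa$ is eventually not radial. Oddness and linearity pass to pointwise limits. We may therefore assume that the restriction of $\phi$ to $\Sp$ is smooth.

\smallskip\emph{4b) The multiplier at $r=0$.}
For $e\in\Sp$, $0\neq s\perp e$ and $\tau\in\R^n$, let
\[
z(e,s,\tau):=\big(e^\top U_i(\tau\otimes s)\big)_{i\le n},
\]
and let $E$ be the set of these vectors. Replacing $e$ by $-e$ shows that $E=-E$. Hence \eqref{M} gives $\lambda(0)\perp E$.

As $\phi$ is not radial, we can choose $e\perp s$ with $\alpha_+:=e^\top\phi(s)\ne0$. Put $\alpha_-:=e^\top\phi(-s)$. When $\tau$ is the $k$th coordinate vector, $z$ has $k$th entry $d_k\alpha_-$ and other entries $a_{ik}\alpha_+$. Summing $\lambda(0)^\top z=0$ over $k$ yields $(\alpha_++\alpha_-)\sum_i\lambda_i(0)d_i=0$. So $\alpha_-=-\alpha_+$, and these $n$ vectors are the columns of $-\alpha_+L$. It follows that
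\begin{equation}\label{span}
\lambda(0)=v,\qquad\operatorname{span}E=v^\perp.
\end{equation}

\smallskip\emph{4c) The tangential parts.}
Write
\[
\Sigma(\xi):=\sum_iv_iU_i(\xi)=\sum_{i<j}\psi_{ij}(\xi_j-\xi_i),\qquad\psi_{ij}(s):=w_{ij}\phi(s)+w_{ji}\phi(-s).
\]
We use the following fact twice.
\begin{quote}
(F) Let $b_{ij}$ be continuous maps between two Euclidean spaces, with $b_{ij}(0)=0$. If $\sum_{i<j}b_{ij}(y_j-y_i)=0$ for all $y_1,\dots,y_n$, then each $b_{ij}$ is linear.
\end{quote}
Indeed, let $B(y,y')$ be the value of the sum when $y_i=-y$, $y_j=y'$ and all other entries vanish. Then
\[
0=B(y,y')-B(y,0)-B(0,y')=b_{ij}(y+y')-b_{ij}(y)-b_{ij}(y'),
\]
and a continuous additive map is linear.

For $s\ne0$, decompose $\psi_{ij}(s)=h_{ij}(s)+g_{ij}(s)s$, where $h_{ij}(s)\perp s$ and $g_{ij}$ is scalar and continuous. By \eqref{span}, $e^\top\Sigma(\tau\otimes s)=0$ for all $\tau$ and all $e\perp s$. By (F), $t\mapsto e^\top\psi_{ij}(ts)$ is linear. This holds for every $e\perp s$, so $h_{ij}(ts)=th_{ij}(s)$ for all real $t\ne0$. With 4a), it follows that $h_{ij}$ is smooth on $\R^p\setminus\{0\}$ and $Dh_{ij}(ts)=Dh_{ij}(s)$.

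Let $\tau$ have distinct entries and let $r\in\R^n$. We obtain, as $\eps\downarrow0$,
\begin{equation}\label{expand}
e^\top\Sigma(\tau\otimes s+\eps\,r\otimes e)=\eps\Lambda+o(\eps),\qquad
\Lambda:=\sum_{i<j}c_{ij}(\tau_j-\tau_i)\,(r_j-r_i),
\end{equation}
where $c_{ij}(t):=e^\top Dh_{ij}(s)e+g_{ij}(ts)$. Replacing $e$ by $-e$ leaves $\Lambda$ unchanged and reverses the sign of $z(e,s,\tau)$.

\smallskip\emph{4d) The radial parts.}
Fix $r$ and write $\lambda(\eps r)=v+q_\eps$, so that $\one^\top q_\eps=0$. Apply \eqref{M} to the two pairs $(\pm e,\ \tau\otimes s\pm\eps\,r\otimes e)$, which share the multiplier $\lambda(\eps r)$. By \eqref{expand} and the continuity of $U$,
\begin{equation}\label{pm}
\eps\Lambda\pm q_\eps^\top z(e,s,\tau)\le o(1)\,\big(\eps+|q_\eps|\big).
\end{equation}
By \eqref{span} and continuity, finitely many vectors $z(e,s,\tau)$, each with distinct entries of $\tau$, span $v^\perp$. No nonzero multiple of $v$ is orthogonal to $\one$. Hence the maximum of $|q^\top z|$ over this finite family is a norm on $\{q:\one^\top q=0\}$. Using \eqref{pm} for this family, we get $q_\eps=O(\eps)$.

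Return to an arbitrary triple $(e,s,\tau)$ with distinct entries of $\tau$. Adding the two inequalities \eqref{pm} now gives $2\eps\Lambda\le o(\eps)$, so $\Lambda\le0$. Since $\Lambda$ is linear in $r$, and $r$ is arbitrary, $\Lambda=0$ for all $r$.

Take $r$ to be the $j$th coordinate vector and let $i<j$. The only term of $\Lambda$ that involves $\tau_i$ is then $c_{ij}(\tau_j-\tau_i)$. So $c_{ij}$ is constant on $\R\setminus\{0\}$, that is, $g_{ij}(ts)=g_{ij}(s)$. Together with 4c), this gives
\begin{equation}\label{homog}
\psi_{ij}(ts)=t\,\psi_{ij}(s)\qquad\forall t\in\R,\ s\in\R^p.
\end{equation}
For $t=-1$, \eqref{homog} reads $(w_{ij}+w_{ji})(\phi(s)+\phi(-s))=0$. Thus $\phi$ is odd.

\smallskip\emph{4e) Linearity.}
Suppose that $w_{ij}\ne w_{ji}$ for some $i<j$. Then $\psi_{ij}=(w_{ij}-w_{ji})\phi$, so $\phi$ is homogeneous of degree one by \eqref{homog}. Apply \eqref{M} to $\xi=r\otimes e+t\,\tau\otimes s$ with $s\perp e$, divide by $t$, and let $t\to\infty$. This gives $\lambda(r)^\top z\le0$ for all $z\in E=-E$. By \eqref{span}, $\lambda(r)=v$ for \emph{every} $r$. Now \eqref{M} says that $e^\top\Sigma(\xi)\le0$ for all $e$ and $\xi$, so $\Sigma\equiv0$. By (F), $\psi_{ij}$ is linear, and hence so is $\phi$. This proves Claim~\ref{clrig}.

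\medskip\noindent 5) \emph{The sign conditions.}
From here on, assume that \eqref{U} has no pump. By Claims~\ref{clalt} and~\ref{clrig}, it admits multipliers and $\phi(0)=0$. Moreover, $\phi$ is radial, or linear, or odd with $\G$ reversible. We first show that
\begin{equation}\label{sign}
s^\top\big(\phi(s)-\phi(-s)\big)\ge0\qquad\forall s.
\end{equation}
Suppose that this fails at $s$, and take a unit vector $e\perp s$. For $\sigma\in\{-1,1\}^n$, consider the two configurations $x_i=\pm Re+\sigma_is/2$. All their entries have norm $(R^2+|s|^2/4)^{1/2}$. The average of their powers at node $i$ is $\frac12\sigma_is^\top U_i(\sigma\otimes s/2)$, which does not depend on $R$. Its mean over $\sigma$ is
\[
-\tfrac18\,d_i\,s^\top\big(\phi(s)-\phi(-s)\big)>0 .
\]
For each $\sigma$, replace $(e,s)$ by a slightly rotated pair $(e_\sigma,s_\sigma)$, so that the vectors $\pm e_\sigma$ are all distinct. The means remain positive and independent of $R$, so we have a pump. This contradiction proves \eqref{sign}. In particular, \ref{C2} holds if $\phi$ is odd and $\G$ is reversible.

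Now let $\phi$ be radial, and write $\phi(s)=g(s)s$ for $s\ne0$. By \eqref{sign}, $g(s)+g(-s)\ge0$. Each collinear configuration $\eta$ with distinct entries defines an array $G_{ij}=g(\eta_j-\eta_i)$, $i\ne j$. Let $\mathcal C$ be the convex cone generated by these arrays. Fix $r$ and a limit point $\lambda^*$ of $\lambda(\eps r)$ as $\eps\downarrow0$. Apply \eqref{M} to $\eta+\eps\,r\otimes e$, with $e$ orthogonal to all the $\eta_i$, divide by $\eps$, and pass to the limit. We find
\[
\sum_i\lambda_i^*\,Q_i(G,r)\le0\quad\forall G\in\mathcal C,\qquad\text{where}\quad Q_i(G,r):=\sum_{j\neq i}a_{ij}G_{ij}(r_j-r_i).
\]
So no $G\in\mathcal C$ and $r\in\R^n$ can make all the $Q_i(G,r)$ positive.

Suppose that $g(s)<0$ for some $s$. Fix $n-1$ distinct multiples of $s$, close to $s$. Put $\eta_k=0$, assign these multiples to the other nodes, and average over all assignments. This gives $G^k\in\mathcal C$ with
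\[
G^k_{kj}=g_1<0,\qquad G^k_{jk}=g_2\ge-g_1,\qquad G^k_{ij}=g_3\ge0\qquad(i,j\ne k),
\]
where $g_1,g_2,g_3$ do not depend on $k$. There are two cases.

If $g$ is odd, then $g_2=-g_1$ and $g_3=0$. For distinct positive $r_k$, the array $G:=\sum_kr_kG^k$ has entries $g_2(r_j-r_i)$. Then every $Q_i(G,r)$ is positive, which is impossible.

Otherwise, $g(s')+g(-s')>0$ for some $s'$. Take a collinear configuration with distinct entries, two of which differ by $s'$, and average over all its permutations. This shows that $\mathcal C$ contains the positive constant arrays. So $\mathcal C$ contains $G_{ij}:=G^1_{ij}-g_1/2$, which is negative in the first row and positive in the others. Put $r_1=0$ and solve $Q_i(G,r)=1$ for $i\ge2$. By Lemma~\ref{lemM}, a solution exists and has $r_i<0$ for $i\ge2$. Then $Q_1(G,r)>0$ as well, which is again impossible.

Hence $g\ge0$, and \ref{C1} holds.

\medskip\noindent 6) \emph{Linear laws.}
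The remaining case is $\phi(s)=\Gamma s$, where $\Gamma$ is not a multiple of the identity. If $p=2$, then $\Gamma$ is symmetric by hypothesis and positive semi-definite by \eqref{sign}, so \ref{C3} holds. Let $p\ge3$ and $M:=V_oL$.

We first show that $\eta^\top(M\otimes\Gamma)\eta\ge0$ whenever the $\eta_i$ lie in a common two-dimensional subspace. Suppose not, and put $b_i:=\eta_i^\top U_i(\eta)$, so that $v^\top b>0$. Choose $e\in\Sp$ orthogonal to all the $\eta_i$. Choose $e'\in\Sp\setminus\{\pm e\}$ that is not an eigenvector of $\Gamma^\top$, and then $s\perp e'$ with $e'^\top\Gamma s=1$. Let $\tau$ solve $L\tau=b-(v^\top b)\one$. With $\rho_i:=(R^2+|\eta_i|^2)^{1/2}$, define
\[
x_i^1:=Re+\eta_i,\qquad x_i^2:=-Re+\eta_i,\qquad x_i^3:=\big(\rho_i^2-\tau_i^2|s|^2\big)^{1/2}e'+\tau_is.
\]
These vectors have norm $\rho_i$, and $x_i^3=Re'+\tau_is+O(1/R)$. As $R\to\infty$,
\[
\tfrac12(x_i^1)^\top U_i(x^1)+\tfrac12(x_i^2)^\top U_i(x^2)+\tfrac1R(x_i^3)^\top U_i(x^3)\ \to\ b_i-(L\tau)_i=v^\top b>0 .
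\]
After normalizing the weights, this is a pump, a contradiction.

For $a\in\mathbb C^n$ and $z\in\mathbb C^p$, the real and imaginary parts of $a\otimes z$ have all their entries in $\operatorname{span}\{\operatorname{Re}z,\operatorname{Im}z\}$. Adding the two resulting inequalities gives
\[
\operatorname{Re}\big[(a^*Ma)(z^*\Gamma z)\big]\ge0.
\]
We have $M\one=M^\top\one=0$, and $M+M^\top$ is positive definite on $\one^\perp$. Diagonalize the Hermitian forms $M+M^\top$ and $\mathrm i(M-M^\top)$ simultaneously on $\one^\perp$, and append the vector $\one$. This gives a basis $a^1,\dots,a^n$ of $\mathbb C^n$ with $(a^k)^*Ma^l=0$ for $k\ne l$. Every real configuration can be written $x=\sum_ka^k\otimes z_k$, and then
\[
x^\top(M\otimes\Gamma)x=\sum_k\operatorname{Re}\big[((a^k)^*Ma^k)(z_k^*\Gamma z_k)\big]\ge0.
\]
This is \ref{C3}.
\end{proof}

The structural part of the trichotomy does not depend on uniformity in $\gamma$. Boundedness at a single gain already forces it.

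\begin{theorem}[Failure at a fixed gain]\label{thm2}
Let Assumption~\ref{assG} hold and let $\phi$ be neither radial nor linear. Suppose that $\G$ is not reversible or that $\phi$ is not odd.
\begin{enumerate}[label=(\roman*)]
\item For each $\gamma>0$, there are strictly passive nodes for which \eqref{cl} has a solution with $|x_i(t)|\to\infty$ for all $i$, so that \ref{P1} fails. If $p\ge3$, the nodes can be taken identical.
\item There is one choice of strictly passive nodes for which, at every $\gamma>0$, \eqref{cl} has periodic solutions with arbitrarily large $\min_{i,t}|x_i(t)|$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Claim~\ref{clrig}, $U$ does not admit multipliers. Claim~\ref{clalt} gives a pump with constant margin $\delta$ and $\rho_i=R+r_i$. We take $R_o$ so large that $\rho_i-1\ge R/2$, and apply Claim~\ref{clreal}.

For (i), take $\nu=1$, $\beta\equiv\gamma$ and $H(y)=\gamma\delta|y|$. Let $\dot R=\gamma c(R)$ and $\dot\vartheta=\gamma\Omega(R,\vartheta)$, with $R(0)=R_1$. Since $0<c\le1$, $R(t)$ exists for all $t\ge0$ and tends to infinity. By \eqref{inv}, $x(t):=X(R(t),\vartheta(t))$ solves \eqref{cl}.

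By \eqref{strict}, the smooth proper curves $x_i(\cdot)$ satisfy $|x_i|>1$ and $2x_i^\top(\dot x_i-\gamma U_i(x))<-H(x_i)$. If $p\ge3$, Lemma~\ref{lemE}(ii) perturbs them into disjoint, properly embedded curves that still satisfy these strict inequalities. Then $f(x_i(t)):=\dot x_i(t)-\gamma U_i(x(t))$, $t\ge1$, defines a single field on their union. We extend it as in \eqref{ext} and use it at every node.

For (ii), take $\nu=0$ and $\beta(R)=R^{(\sin R)/2}$. Since $\beta(R)\ge R^{-1/2}$ and $|X_i|\ge R/2$, \eqref{Hbound} holds with $H(y)=\delta|y|^{1/2}/2$. Every $\gamma>0$ equals $\beta(R)$ for arbitrarily large $R$, and each such $R$ gives the periodic orbit $X(R,\cdot)$.
\end{proof}

\begin{remark}
On a non-reversible graph, Theorem~\ref{thm2} applies to some laws that are arbitrarily $C^\infty$-close to the identity and equal to it outside a small ball. It also applies to $\Gamma s+s/\max\{1,|s|\}$ when $\Gamma$ is symmetric, positive definite and not a multiple of the identity, although each summand is safe. We do not claim that the solutions constructed in Theorems~\ref{thm1} and~\ref{thm2} are attracting.
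\end{remark}

The second part of the next statement identifies all the continuous laws for which the theorem of \cite{LMPL} remains true when $p\geq 2$. No planar case is excluded.

\begin{corollary}[Laws that work on all graphs]\label{corall}
Let $p\ge2$ and let $\phi$ be continuous.
\begin{enumerate}[label=(\roman*)]
\item The pair $(\G,\phi)$ is safe for every strongly connected $\G$ if and only if \ref{C1} holds or $\phi(s)=\Gamma s$ with $\Gamma$ symmetric and positive semi-definite.
\item It is safe for every $\G$ with a directed spanning tree if and only if \ref{C1} holds or $\phi(s)=\Gamma s$ with $\Gamma$ symmetric and positive definite. This remains true if Assumption~\ref{assN} is relaxed so that each $H_i$ need only be positive outside a ball.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Sufficiency follows from Theorem~\ref{thm1}. Conversely, the directed ring with three nodes is not reversible, so by Theorem~\ref{thm1} either \ref{C1} holds or $\phi(s)=\Gamma s$.

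Suppose that $\Gamma$ is not symmetric. Choose orthonormal $e_1,e_2$ with $e_1^\top\Gamma e_2\ne e_2^\top\Gamma e_1$. Let $z:=(e_1+\mathrm ie_2)/\sqrt2$ and $J:=e_1e_2^\top-e_2e_1^\top$. Then $z^*\Gamma z$ is not real, and $\mathrm i$ is a simple eigenvalue of $J$ with eigenvector $z$. The Laplacian of the directed ring with $n$ nodes and unit weights has the eigenvalues $1-\exp(\pm2\pi\mathrm i/n)$, whose arguments tend to $\mp\pi/2$. For large $n$, one of them, say $\sigma$, satisfies $\operatorname{Re}(\sigma z^*\Gamma z)<0$. With $\gamma=1$ and $f_i(y)=\omega Jy-\eps y$, the closed loop is linear and has an eigenvalue
\[
\mathrm i\omega-\eps-\sigma z^*\Gamma z+O(1/\omega).
\]
It is unstable for small $\eps>0$ and large $\omega$. Hence $\Gamma$ is symmetric. Theorem~\ref{thm1} now applies for every $p\geq 2$, and each of \ref{C1}--\ref{C3} makes $\Gamma$ positive semi-definite.

(ii) For necessity, it remains to exclude a singular, nonzero, positive semi-definite $\Gamma$. Take orthonormal $e_1,e_2$ with $\Gamma e_1=\sigma e_1$, $\sigma>0$, and $\Gamma e_2=0$. Consider two nodes with $a_{21}=1$, $a_{12}=0$, and
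\[
f_1(y):=e_1-y,\qquad f_2(y):=-y+2(e_2^\top y)\big[(e_1^\top y)e_2-(e_2^\top y)e_1\big].
\]
Assumption~\ref{assN} holds, since $y^\top f_2(y)=-|y|^2$. For $\gamma\sigma>1$, the point $x_1=e_1$, $x_2=\frac12e_1+\frac12\sqrt{\gamma\sigma-1}\,e_2$ is an equilibrium. So \ref{P2} fails.

For sufficiency, let each $H_i$ be positive outside a ball. Under \ref{C1}, \eqref{maxp} gives $D^+W\le-\min\{H_i(y):i\le n,\ |y|^2=W\}$ for $W=\max_i|x_i|^2$. The right-hand side is continuous in $W$, independent of $\gamma$, and negative for large $W$. This yields \ref{P2}.

For positive definite $\Gamma$ we follow the cascade argument of \cite{LMPL}. Let $x_\ell$ be the state of the leading strongly connected component, with Laplacian $L_\ell$ and weights $v_i$, and let $x_f$ be the state of the other nodes. For $\gamma\ge\gamma_o$, the sum $W:=\sum v_i|x_i|^2$ over the leading component satisfies
\[
\dot W\le-\sum v_iH_i(x_i)-\gamma_o\,x_\ell^\top\big[(V_oL_\ell+L_\ell^\top V_o)\otimes\Gamma\big]x_\ell .
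\]
The $H_i$ are bounded below, so the right-hand side is negative when some $|x_i-x_j|$ in this component exceeds a fixed constant. If none does, it is negative for large $|x_\ell|$, because every $H_i(x_i)$ is then positive. Thus $x_\ell$ satisfies \ref{P2}, and it has a bound for all $t\geq 0$ that depends only on $r_o$ and $\gamma_o$.

Let $P$ be given by Lemma~\ref{lemM} for the follower block of $L$, and let $Z:=x_f^\top(P\otimes I)x_f$. Then $\dot Z\le c_1-\gamma|x_f|(c_2|x_f|-c_3|x_\ell|)$, with positive constants independent of $\gamma$. So $\dot Z\le-1$ whenever $|x_f|\ge c_4(1+|x_\ell|)$, with $c_4$ independent of $\gamma\ge\gamma_o$. Using first the bound on $x_\ell$ for all $t\geq 0$, and then its ultimate bound, gives \ref{P2}.
\end{proof}

When the nodes may have states that do not enter the coupling, the radial case disappears. Consider systems $\dot x_i=F_i(x_i,u_i)$, $y_i=h_i(x_i)$, of any finite order, with $u_i,y_i\in\R^m$ and continuous $F_i,h_i$. Call them semi-passive if $\dot V_i\le2y_i^\top u_i-H_i(x_i)$, where $V_i$ is $C^1$, $H_i$ is continuous, and both tend to $+\infty$ as $|x_i|\to\infty$.

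\begin{corollary}[Output coupling]
Let $\G$ be strongly connected, $n\ge2$, $m\ge1$, and $u_i=\gamma\sum_ja_{ij}\phi(y_j-y_i)$ with $\phi:\R^m\to\R^m$ continuous. Then \ref{P2} holds for all such semi-passive systems if and only if \ref{C2} or \ref{C3} holds. If $\G$ is not reversible and $\phi$ is not linear, then, at each gain, \ref{P1} fails for some strictly passive systems of order $m+1$.
\end{corollary}

\begin{proof}
Sufficiency follows from \eqref{sump}, applied to the outputs, with $W=\sum_iv_iV_i$. For the converse, let $p>m$ and define $\hat\phi(y,z):=(\phi(y),0)$ on $\R^m\times\R^{p-m}$. The network \eqref{cl} with the law $\hat\phi$ is an output-coupled network of semi-passive systems with the law $\phi$. Taking $z\ne0$ shows that $\hat\phi$ is radial only if $\phi\equiv0$, in which case \ref{C3} holds. Also, $\hat\phi$ satisfies \ref{C2} or \ref{C3} exactly when $\phi$ does. Apply Theorem~\ref{thm1} with $p=m+2$ and Theorem~\ref{thm2} with $p=m+1$.
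\end{proof}

Finally, if the nonlinearity acts at the actuators, even undirected graphs are affected.

\begin{corollary}[Actuator nonlinearities]
Let $\G$ be strongly connected and balanced, with $n\ge3$ and $p\ge2$. Replace \eqref{law} by $u_i=\gamma\,\phi\big(\sum_ja_{ij}(x_j-x_i)\big)$. If $\phi$ is continuous and neither radial nor linear, then conclusions (i) and (ii) of Theorem~\ref{thm2} hold.
\end{corollary}

\begin{proof}
Let $U_i(x):=\phi(\sum_ja_{ij}(x_j-x_i))$, and let $L_c$ be the Laplacian of the directed ring with $n$ nodes and unit weights. Both $L$ and $L_c$ have range $\one^\perp$, so $L_c=LS$ for some matrix $S$. Then $U_i((S\otimes I)\xi)=\phi(\xi_{i+1}-\xi_i)$, which is the map \eqref{U} for the ring. If $U$ admitted multipliers $\lambda$, this map would admit the multipliers $r\mapsto\lambda(Sr)$. The ring is not reversible, so this would contradict Claim~\ref{clrig}. Hence Claim~\ref{clalt} applies to $U$, and the rest of the proof of Theorem~\ref{thm2} is unchanged.
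\end{proof}

\section*{Appendix}

The first two lemmas are standard; see \cite{Qu} and the Appendix of \cite{LMPL}.

\begin{lemma}\label{lemL}
The Laplacian $L$ of a strongly connected digraph has rank $n-1$, and its left null vector $v\in\Delta$ has positive entries. The matrix $V_oL+L^\top V_o$ is positive semi-definite, with kernel spanned by $\one$.
\end{lemma}

\begin{lemma}\label{lemM}
Take a set of nodes of a weighted digraph from which every other node can be reached. Let $M$ be the Laplacian with the rows and columns of these nodes deleted. Then $M$ is invertible, $M^{-1}\one$ has positive entries, and $PM+M^\top P$ is positive definite for some positive diagonal matrix $P$.
\end{lemma}

The last lemma collects two facts on the strong $C^1$ topology \cite[Ch.~2]{Hirsch}. For a positive continuous function $\eps$, two maps $X,Y$ are \emph{$\eps$-close} if $|X-Y|+|DX-DY|<\eps$ pointwise.

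\begin{lemma}\label{lemE}
Let $\mathcal M$ be a Riemannian manifold, possibly with boundary, and let $Y:\mathcal M\to\R^p$ be smooth and proper.
\begin{enumerate}[label=(\roman*)]
\item If $Y$ is an embedding, there is an $\eps$ such that every smooth map $\eps$-close to $Y$ is a proper embedding.
\item If $p\ge2\dim\mathcal M+1$, then for every $\eps$ there is a smooth proper embedding $\eps$-close to $Y$.
\end{enumerate}
\end{lemma}

\end{document}
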